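# Designing with few libraries: the minimax regret of stochastic sampling Bayesian optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In many design problems the expensive step is preparing a library, a distribution from which many random candidates can then be drawn. Stochastic sampling Bayesian optimization models this setting, but it has not been known how many libraries are needed. Here we determine, up to logarithmic factors, the minimax regret of $T$ evaluations drawn from $M$ isotropic Gaussian libraries, for every Matérn smoothness $\nu$ and dimension $d$. Random libraries always reach the optimal regret with polynomially fewer preparations than exact synthesis. The rate has a phase transition at $\nu+d/2=3d/(d-1)$, up to which no family of polynomially many distributions improves on Gaussians. Finally, for every kernel, libraries described by about $\gamma_{T/\gamma_T}$ bits give regret about $\sqrt{T\gamma_T}$, where $\gamma$ is the maximal information gain. For Matérn kernels this many bits are also necessary, and the number is at most about $T^{1/4}$.

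## 1 Introduction

Laboratories often search for a good design by testing random variants of a chosen parent. In synthetic biology, one mutagenesis reaction yields many variants, whereas each exactly specified sequence must be built separately. The cost of a study therefore depends on the number of preparations as well as the number of measurements.

Tonner, Samarov and Kusne (2019) formalized this as stochastic sampling Bayesian optimization (SSBO). The experimenter selects a sampling distribution, or *library*, and observes the inputs it produces together with their noisy values. Their sequential regret bound carries an extra factor for the randomness of the inputs. For batches drawn from a single library they gave a heuristic without a guarantee, and observed that it favors broad libraries. This leaves open what one library per batch can achieve, how broad it should be, and whether its randomness hurts or helps.

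In this paper we answer these questions in the minimax sense. We give matching upper and lower bounds for isotropic Gaussian libraries, and show that randomness saves a polynomial factor in the number of preparations. We then find the limit that applies to all families of libraries. The main technical step is a sharp count of the places where a Sobolev function is both nearly maximal and steep.

## 2 Background

**Gaussian processes and kernels.** Let $k$ be a kernel with $k(x,x)=1$ and reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|_k$. The maximal information gain $\gamma_n$ is the largest value of $\frac12\log\det(I+\mathbf K)$ over Gram matrices $\mathbf K$ of $n$ points, with repeats allowed (Srinivas et al., 2012). The RKHS of the Matérn kernel with smoothness $\nu>0$ is the Sobolev space $H^s(\mathbb R^d)$, with an equivalent norm, where
$$s=\nu+d/2 .$$
On a cube, $\gamma_n=\mathcal O^*(n^{d/2s})$ (Vakili, Khezeli and Picheny, 2021). Their hypothesis of bounded eigenfunctions holds for a periodic Sobolev kernel on a larger cube, a multiple of which dominates $k$.

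Throughout, $\mathcal O^*$ and $\Theta^*$ hide powers of logarithms, and $T$ is large. The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $d$, $\nu$ and the length scale.

**Bayesian optimization.** The optimal cumulative regret on the Matérn unit ball is $\Theta^*(T^{(\nu+d)/(2\nu+d)})$ (Scarlett et al., 2017; Li and Scarlett, 2022). Calandriello et al. (2022) showed that the guarantees of GP-UCB can be kept with $\mathcal O^*(\gamma_T)$ distinct inputs. This is the closest earlier bound on the number of preparations.

**Batch Bayesian optimization.** If a batch may contain arbitrary inputs, $\mathcal O(\log\log T)$ batches suffice (Li and Scarlett, 2022; see also Ma et al., 2026). Under a regularity assumption on level sets, each batch can be drawn uniformly from the inputs not yet eliminated (Salgia et al., 2024). Pavlovic et al. (2024) run a distributed version that transmits $\mathcal O^*(\gamma_T)$ numbers, counting both observations and design instructions. In these methods the batch distribution is not restricted to a simple family.

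**Stochastic sampling.** Oliveira et al. (2019) and Eldowa et al. (2024) bound the regret of choosing among distributions, with no limit on how many are used. Yang et al. (2019) optimize the design of a single library at each round. To our knowledge, the dependence of the minimax regret on the number of libraries has not been determined before.

## 3 Optimization with few libraries

Fix a family $\Pi$ of distributions. At step $t=1,\dots,T$ the learner selects $\pi_t\in\Pi$ and observes $x_t\sim\pi_t$ and $y_t=f(x_t)+\xi_t$, with independent standard normal noise. It may use at most $M$ distinct libraries. Write $g_f=\max f-f$ for the *gap* and $\mu=\sum_t\pi_t$ for the *exposure*. The regret is
$$R_T=\sum_{t=1}^T\big(\max f-E_{\pi_t}[f]\big)=\int g_f\,d\mu .$$

Unless stated otherwise, $f$ lies in the class $\mathcal F$ of functions on $\mathbb R^d$ that have Matérn norm at most one and attain their global maximum in $D=[0,1]^d$. Samples may fall outside $D$. Define
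$$\mathcal R(T,M,\Pi)=\inf_{\text{learners}}\ \sup_{f\in\mathcal F}E[R_T].$$
Our lower bounds allow immediate feedback and free switching among the $M$ libraries. Our upper bounds use at most $M$ batches, each drawn from one library, and only $\mathcal O(\log T)$ rounds of feedback. All proofs are in the appendix.

### 3.1 Bounding regret for Gaussian libraries

Let $\Pi_G=\{N(z,\sigma^2I):z\in\mathbb R^d,\ \sigma\ge0\}$. Let $\Pi_0\subset\Pi_G$ be the point masses, which represent exact synthesis. Put
$$w_0=T^{-\frac1{2s}},\qquad w_1(M)=\big(TM^{s/d}\big)^{-\frac1{\nu+2s}},$$
and, when $s(d-1)>3d$,
$$w_2=\big(TM^{3/(d-1)}\big)^{-\frac1{\nu+2s}},\qquad w_3=\big(TM^{s-3}\big)^{-\frac1{\nu+s+d(s-3)}} .$$
The unconstrained optimal regret is $\Theta^*(Tw_0^\nu)$. Our main result (Theorem A.3) is that, for $(\log T)^{2d+2}\le M\le T$,
$$\mathcal R(T,M,\Pi_G)=\Theta^*\big(T\max\{w_0,w_*\}^\nu\big),\qquad
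w_*=\begin{cases}w_1(M),& s(d-1)\le 3d,\\ \min\{w_2,w_3\},& s(d-1)>3d.\end{cases}\tag{1}$$
For comparison,
$$\mathcal R(T,M,\Pi_0)=\Theta^*\big(T\max\{w_0,M^{-1/d}\}^\nu\big).\tag{2}$$

The difference has a simple source. To reach accuracy $w^\nu$, the learner must search for a narrow peak in up to $w^{-d}$ cells. Exact synthesis needs a preparation for each cell. A library searches many cells at once, and pays only the *average* gap over them. On a typical cube of side $a$, the error of polynomial approximation is $a^s$, much less than the worst case $a^\nu$. The second line of (1) arises from ridges of maximizers, which a round library cannot follow.

The same analysis applies to the batch protocol of Tonner et al., in which every round draws exactly $B$ inputs from one library. If $d\le\min\{3,s\}$, the minimax regret with Gaussian libraries is
$$\Theta^*\big(B+Tw_0^\nu\big)\tag{3}$$
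for every $B$ (Corollary A.4). Choosing all $B$ inputs of each batch freely does no better.

### 3.2 Bounding regret for arbitrary families

For a finite family, $b=M\log\big((T+1)|\Pi|\big)$ is the length of a description of the libraries and their sample sizes. Every finite family satisfies
$$\mathcal R(T,M,\Pi)\gtrsim T\max\{w_0,w_1(b)\}^\nu ,\tag{4}$$
and for each $b$ above a power of $\log T$, some family attains this up to logarithms (Theorem A.2). In particular, when $s(d-1)\le3d$, no family of size polynomial in $T$ improves on the rate of isotropic Gaussians.

The upper bound extends to every kernel on a finite domain, such as a space of sequences. There is a family with
$$E[R_T]=\mathcal O^*\big(\sqrt{T\gamma_T}\big)\qquad\text{and}\qquad b=\mathcal O^*\big(\gamma_{\lceil T/\gamma_T\rceil}\big)\tag{5}$$
(Theorem A.1). If $\gamma_T$ grows as $T^\alpha$, then $b$ is at most about $T^{\alpha(1-\alpha)}\le T^{1/4}$. By (4), the exponent $\alpha(1-\alpha)$ is optimal for every Matérn kernel.

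### 3.3 Choosing the libraries

All upper bounds use one form of phased elimination. A *design* for a set $A$ at accuracy $\epsilon$ consists of a list of libraries with sample sizes, and an estimator $\hat f$. For each $f\in\mathcal F$ it must give $\sup_A|\hat f-f|\le\epsilon$ with probability at least $1-2T^{-2}$.

> **Algorithm 1.** *Data:* $J=\mathcal O(\log T)$, domains $D_0\supseteq\dots\supseteq D_J=D$, accuracies $\epsilon_j=2^{-j}$, $\mathcal C_0=\mathcal F$, $h_0=0$.
>
> For $j=1,\dots,J$:
> 1. Set $A_j=\{x\in D_j: g_{h_{j-1}}(x)\le16\epsilon_j\}$.
> 2. Run a design for $A_j$ at accuracy $\epsilon_j$, obtaining $\hat f_j$.
> 3. Set $\mathcal C_j=\{u\in\mathcal C_{j-1}:\sup_{A_j}|u-\hat f_j|\le\epsilon_j\}$. Pick $h_j\in\mathcal C_j$, or $h_j=0$ if this set is empty.
>
> Then use the point mass at a maximizer of $h_J$. Stop whenever $T$ evaluations have been made.

For Gaussian libraries, the design splits cubes until their volume times the largest nearby gap falls below a threshold. The resulting libraries are broad where the objective is flat and narrow where it is steep.

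## 4 Examples

Let $M=T^r$ with $r>0$. By (1), Gaussian libraries achieve regret $\mathcal O^*(Tw_0^\nu)$ if and only if $r\ge r_G$, where
$$r_G=\frac{\nu d}{2s^2}\ \text{ if } s(d-1)\le3d,\qquad r_G=\frac1{2s}\min\Big\{\frac{\nu(d-1)}3,\ d-\frac d{2(s-3)}\Big\}\ \text{ otherwise}.$$
By (2), exact synthesis needs $r\ge d/2s$, which is always strictly larger. The table lists these exponents and the optimal exponent of $b$.

| $\nu$ | $d$ | Exact synthesis | Gaussian libraries | Description length |
|---|---|---|---|---|
| 3/2 | 2 | 0.400 | 0.240 | 0.240 |
| 5/2 | 2 | 0.286 | 0.204 | 0.204 |
| 1/2 | 6 | 0.857 | 0.122 | 0.122 |
| 5/2 | 10 | 0.667 | 0.500 | 0.222 |

## 5 Conclusion

When preparations are the limiting cost, stochastic sampling is an advantage, and (1) and (2) measure it up to logarithms. The results concern fixed dimension and a known RKHS ball, and we do not claim that Algorithm 1 is computationally efficient. The rate for Gaussians with arbitrary covariance remains open above the phase transition.

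## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44.
- B. Awerbuch, R. Kleinberg (2004). Adaptive routing with end-to-end feedback. *STOC*.
- M. Birman, M. Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.
- D. Calandriello, L. Carratino, A. Lazaric, M. Valko, L. Rosasco (2022). Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. arXiv:2201.12909.
- T. Dupont, R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli (2024). Information capacity regret bounds for bandits with mediator feedback. *JMLR*.
- M. Ghisi, M. Gobbino (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Sc. Norm. Super. Pisa*.
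- Z. Li, J. Scarlett (2022). Gaussian process bandit optimization with few batches. arXiv:2110.07788.
- Y. Liu, Y. Wang, A. Singh (2021). Smooth bandit optimization: generalization to Hölder space. *AISTATS*.
- C. Ma, K. Chen, J. Scarlett (2026). Batched kernelized bandits: refinements and extensions. arXiv:2603.12627.
- R. Oliveira, L. Ott, F. Ramos (2019). Bayesian optimisation under uncertain inputs. *AISTATS*.
- N. Pavlovic, S. Salgia, Q. Zhao (2024). Order-optimal regret in distributed kernel bandits using uniform sampling with shared randomness. arXiv:2402.13182.
- S. Salgia, S. Vakili, Q. Zhao (2024). Random exploration in Bayesian optimization. *ICML*.
- J. Scarlett, I. Bogunovic, V. Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. arXiv:1706.00090.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory* 58.
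- P. Tonner, D. Samarov, A. G. Kusne (2019). Designing over uncertain outcomes with stochastic sampling Bayesian optimization. arXiv:1911.02106.
- S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu (2021). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- S. Vakili, K. Khezeli, V. Picheny (2021). On information gain and regret bounds in Gaussian process bandits. arXiv:2009.06966.
- K. Yang, Y. Chen, A. Lee, Y. Yue (2019). Batched stochastic Bayesian optimization via combinatorial constraints design. arXiv:1904.08102.

## A Appendix

### A.1 Precursors

The first lemma reduces upper bounds to the design of libraries for a known function.

**Lemma 1.** *In Algorithm 1, all $u,v\in\mathcal C_j$ satisfy $g_u\le2g_v+4\epsilon_j$ on $D_j$.*

*Proof.* Put $A_0=D_0$. We prove the claim by induction, together with
$$|g_u-g_v|\le4\epsilon_j\quad\text{on }A_j.\tag{6}$$
Both hold for $j=0$, since gaps lie in $[0,2]$.

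Let $j\ge1$. At a maximizer of $u$ or $v$ in $D$, induction gives $g_{h_{j-1}}\le4\epsilon_{j-1}$, so that maximizer is in $A_j$. On $A_j$ we have $|u-v|\le2\epsilon_j$. Hence the two maxima differ by at most $2\epsilon_j$, and (6) follows.

For $x\in D_j\setminus A_j$, let $i<j$ be the last index with $x\in A_i$. Then $g_{h_i}(x)>8\epsilon_i$. Applying (6) at index $i$ gives $g_v(x)>4\epsilon_i$, and then $g_u(x)\le g_v(x)+4\epsilon_i\le2g_v(x)$. ∎

Let $\mu_{j,h}$ be the exposure of the design used in phase $j$ when $h_{j-1}=h$. We have $f\in\mathcal C_J$ except with probability $2J/T^2$. Lemma 1 therefore gives
$$E[R_T]\le4T\epsilon_J+\sum_{j=1}^J\sup_{h\in\mathcal F}\Big[\int(2g_h+8\epsilon_j)\,d\mu_{j,h}+2\mu_{j,h}(D_{j-1}^c)\Big]+4.\tag{7}$$

For lower bounds we hide a bump, as in Scarlett et al. (2017), but on a base function that need not be constant. Fix a smooth $\varphi$ supported in the open unit ball, with $0\le\varphi\le\varphi(0)=1$. By scaling, there is $c_0\le1$ such that $c_0w^\nu\varphi(\cdot/w)$ has norm at most $1/2$ for all $w\le1$. Given $w$, set
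$$\epsilon=c_0w^\nu,\qquad m_w=\epsilon^{-2}/100 .$$
Call a ball of radius $w$ *heavy* if its exposure exceeds $m_w$, and *light* otherwise. We always take $w\gtrsim w_0$, so $m_w\le T/2$ for large $T$.

**Lemma 2.** *Let $f_0\in\mathcal F$ have norm at most $1/2$. Consider $N$ disjoint open balls of radius $w$ centered at maximizers of $f_0$ in $D$. Suppose that every feasible exposure with more than $3N/4$ heavy balls has $\int g_{f_0}d\mu\ge V$. Then $\mathcal R\ge\min\{V/2,\epsilon T/32\}$. If no such exposure exists, we may take $V=\infty$.*

*Proof.* Suppose a learner has expected regret below $V/2$ under $f_0$. With probability at least $1/2$, a quarter of the balls are light. So some ball $U$, with center $z$, is light with probability at least $1/8$. Let $f_1=f_0+\epsilon\varphi((\cdot-z)/w)$, which lies in $\mathcal F$.

Halt the learner just before any draw that would make $U$ heavy. By the chain rule, the Kullback–Leibler divergence between the halted transcripts under $f_0$ and $f_1$ is at most $m_w\epsilon^2/2=1/200$. The ball is light exactly when no halt occurs. By Pinsker's inequality, this has probability at least $1/8-1/20>1/16$ under $f_1$. Since $g_{f_1}\ge\epsilon$ outside $U$, the regret on this event is at least $\epsilon T/2$. ∎

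We also use the Bramble–Hilbert lemma (Dupont and Scott, 1980) combined with Sobolev embedding. Let $r>d/2$, and let $|u|_{r,Q}$ be the Sobolev–Slobodeckij seminorm on a cube $Q$ of side $\rho$. There is a polynomial $P$ of degree less than $r$ with
$$\sup_Q|u-P|\lesssim\rho^{\,r-d/2}|u|_{r,Q}.\tag{8}$$
Over cubes with bounded overlap, $\sum_Q|u|_{r,Q}^2\lesssim\|u\|_{H^r}^2$.

Finally, $\psi$ denotes a fixed smooth, compactly supported function with $0\le\psi\le1$ and $\psi=1$ on $[0,1]^d$.

### A.2 Finite families

**Theorem A.1.** *Let $D$ be finite, let $k(x,x)=1$, and let $\mathcal F$ be the unit ball of the RKHS. For integers $1\le n\le T$ and $u\ge1$, there is a family with $\log|\Pi|=\mathcal O^*(\gamma_u)$, and a learner using $\mathcal O(\log T)$ of its libraries, such that*
$$\sup_{f\in\mathcal F}E[R_T]=\mathcal O^*\big(T\sqrt{\gamma_n/n}+n/\sqrt u\big).$$
*Here $\mathcal O^*$ hides powers of $\log(Tu|D|)$. Taking $n=T$ and $u=\lceil T/\gamma_T\rceil$ gives (5).*

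We first bound metric entropy by information gain.

**Lemma 3.** *For $\Delta=u^{-1/2}$, the class $\mathcal F$ has a $\Delta$-net in the supremum norm of log-cardinality $\mathcal O^*(\gamma_u)$.*

*Proof.* Let $F$ be the fat-shattering dimension of $\mathcal F$ at margin $\delta=c\Delta$, for a small absolute constant $c$. Alon et al. (1997) give a $\Delta$-net of log-cardinality $\mathcal O((1+F)\log^2(2|D|/\Delta))$.

Take $F\ge1$ shattered points $x_i$, with Gram matrix $\mathbf K$. For a sign vector $e$, half the difference of the witnesses for $e$ and $-e$ is a function $h\in\mathcal F$ with $e_ih(x_i)\ge\delta$ for all $i$. Thus $v^\top\mathbf Kv\ge\delta^2\|v\|_1^2$ for all $v$. It follows that $\mathbf K$ is invertible and $e^\top\mathbf K^{-1}e\le\delta^{-2}$. Averaging over $e$ gives $\operatorname{tr}\mathbf K^{-1}\le\delta^{-2}$. Since $F^2\le\operatorname{tr}\mathbf K\cdot\operatorname{tr}\mathbf K^{-1}$, we also have $F\le\delta^{-2}$.

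Repeat each point $\ell=\lceil1/(F\delta^2)\rceil$ times, which uses at most $2\delta^{-2}$ points. By convexity of $z\mapsto\log(1+\ell/z)$,
$$\gamma_{\lfloor2/\delta^2\rfloor}\ge\tfrac12\log\det(I+\ell\mathbf K)\ge\tfrac F2\log\Big(1+\frac{\ell F}{\operatorname{tr}\mathbf K^{-1}}\Big)\ge\tfrac F2\log2 .$$
Subadditivity of $\gamma$ gives $F=\mathcal O(\gamma_u)$. ∎

*Proof of Theorem A.1.* Take $D_j=D$ and $\beta=C\log(T|D|)$. Let $J$ be the number of $j\ge1$ with $\epsilon_j^2\ge\beta\gamma_n/n$. Then $J=\mathcal O(\log T)$ and $\epsilon_J=\mathcal O^*(\sqrt{\gamma_n/n})$. For $1\le j\le J$, let $n_j\le n$ be the least positive integer with $\beta\gamma_{n_j}/n_j\le\epsilon_j^2$. Minimality gives $n_j\epsilon_j^2\le\beta\gamma_n+1$, so $n_j\epsilon_j=\mathcal O^*(\sqrt{n\gamma_n})$.

Given $h=h_{j-1}$, choose $\tilde h$ in the net within $\Delta$ of $h$, and put $\tilde A=\{g_{\tilde h}\le16\epsilon_j+2\Delta\}$. Then $A_j\subseteq\tilde A$, and $g_h\le16\epsilon_j+4\Delta$ on $\tilde A$. List $n_j$ points of $\tilde A$, each maximizing the Gaussian process posterior variance given the earlier ones. These maximal variances are nonincreasing and sum to at most $3\gamma_{n_j}$ (Srinivas et al., 2012). So the final variance on $\tilde A$ is at most $3\epsilon_j^2/\beta$.

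The library is uniform on this list. Except with probability $T^{-2}$, a batch of $\lceil3n_j\log T\rceil$ draws contains the whole list, with multiplicities. Let $\hat f_j$ be the posterior mean from those $n_j$ observations. At each point, its bias and its Gaussian standard deviation are at most the posterior standard deviation (Vakili, Bouziani et al., 2021). A union bound over $D$ shows that this is a design for $A_j$ at accuracy $\epsilon_j$.

Phase $j$ contributes $\mathcal O^*(\sqrt{n\gamma_n}+n\Delta)$ to (7), which proves the regret bound. Its library depends only on $(\tilde h,j)$. Let $\Pi$ consist of all these libraries and the point masses, and apply Lemma 3. ∎

We now return to the Matérn class.

**Theorem A.2.** *Every finite family satisfies (4). Conversely, for $(\log T)^C\le b\le T$ there are $\Pi$ and $M$ with $M\log((T+1)|\Pi|)\le b$ and $\mathcal R(T,M,\Pi)=\mathcal O^*(T\max\{w_0,w_1(b)\}^\nu)$.*

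*Proof.* First apply Lemma 2 to $f_0=0$, with $N\ge(2w)^{-d}$ balls and $w=cw_0$. For small $c$ we have $Nm_w\ge2T$, so at most half of the balls are heavy. Hence
$$\mathcal R\gtrsim Tw_0^\nu\quad\text{for every family, finite or not, and every } M.\tag{9}$$

Now suppose $w=w_1(b)\ge w_0$. Divide $D$ into $n=a^{-d}$ cubes of side $a$, where $1/a=\lceil(64(b+2))^{1/d}\rceil$. Then $a^s\asymp Tw^{\nu+2s}\ge w^\nu$, so $a\ge4w$ for large $T$. In the concentric cube of side $a/2$ inside each one, place the same number $\asymp(a/w)^d$ of disjoint balls of radius $w$. Call a cube *covered* if at least half of its balls are heavy.

Mark the cubes independently with probability $1/2$. Fix an exposure that covers at least $n/8$ cubes. By Hoeffding's inequality, it covers fewer than $n/32$ marked cubes with probability at most $e^{-n/64}$. There are at most $e^b$ feasible exposures. Also, fewer than $n/4$ cubes are unmarked with probability at most $e^{-n/8}$. Since $e^{b-n/64}+e^{-n/8}<1$, some marking avoids all these events. Fix it.

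Let $0\le\chi_Q\le1$ be scaled copies of one smooth bump, supported inside $Q$ and equal to one on its concentric cube. Put
$$f_0=c\Big(\psi-a^s\sum_{Q\text{ marked}}\chi_Q\Big).$$
The sum has $H^r$ norm $\lesssim a^{-r}$ for integer $r$, and hence for $r=s$ by interpolation. So $\|f_0\|_k\le1/2$ for small $c$.

Apply Lemma 2 to the balls in unmarked cubes. If more than three quarters of them are heavy, then half of the unmarked cubes are covered, which is at least $n/8$ cubes. So $n/32$ marked cubes are covered too, and
$$\int g_{f_0}\,d\mu\gtrsim a^sw^{-d}m_w\asymp Tw^\nu .$$
This proves (4).

For the converse, $\mathcal F$ is uniformly Hölder continuous, so restricting to a grid of polynomial size in $D$ costs $\mathcal O(1)$ regret. Apply Theorem A.1 on that grid with $n=\lfloor w^{-2s}\rfloor$, where $w=\max\{w_0,w_1(b)\}$, and with $u=\lceil(b/\log^{C'}T)^{2s/d}\rceil$. For large $C'$ and $C\ge C'$, the description length is at most $b$. The regret is $\mathcal O^*(Tw^\nu+w^{-2s}b^{-s/d})=\mathcal O^*(Tw^\nu)$. ∎

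### A.3 Gaussian families

**Theorem A.3.** *For all $\nu>0$ and $d\ge1$, the rates (1) and (2) hold uniformly over $(\log T)^{2d+2}\le M\le T$.*

Lemmas 4–6 give the upper bounds and Lemma 7 the main lower bound. Fix an integer $L\asymp\sqrt{\log T}$ such that a standard normal vector has length above $L$ with probability at most $T^{-2}$.

We begin in one dimension. A *dip* of $u$ of width $\rho$ and depth $\eta$ is an interval of length $\rho$ that contains points $t_-<t_0<t_+$ with $u(t_\pm)\ge u(t_0)+\eta$. The next argument is in the spirit of higher-order Glaeser inequalities (Ghisi and Gobbino, 2013).

**Lemma 4.** *Let $\|u\|_{H^s(\mathbb R)}=S$ and $\rho\le1$. Suppose that an interval of length $3\sqrt d$ contains $m$ disjoint dips of width $\rho$ and depth $\eta$. Then*
$$m^{s-2}\lesssim S\rho^2/\eta\quad\text{if }s\ge3,\qquad m\lesssim S\rho^{s-1}/\eta\quad\text{if }s<3 .$$

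*Proof.* Let $s\ge3$ and $j=\lfloor s\rfloor-1\ge2$, so that $u\in C^j$. Each dip contains a zero of $u'$. By the mean value theorem for second divided differences, it also contains a point where $u''\ge\eta/\rho^2$. Since $\|u''\|_\infty\lesssim S$, this settles the case $m<3j$.

Otherwise form $G=\lfloor m/3j\rfloor$ groups of $3j$ consecutive dips. In one group, Rolle's theorem gives a zero of $u^{(j)}$ in the convex hull of the first $j$ dips, and another in that of the last $j$. The interval $I$ between these zeros contains the middle $j$ dips. It therefore contains a zero of each of $u',\dots,u^{(j-1)}$.

Apply the one-dimensional case of (8) to $u^{(j)}$ on $I$, with $r=s-j\in[1,2)$. The approximating polynomial is affine, and it is bounded by the approximation error at both ends of $I$. Hence $\sup_I|u^{(j)}|\lesssim|I|^{r-1/2}|u^{(j)}|_{r,I}$. Integrating $j-2$ times from the zeros gives
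$$\eta/\rho^2\le\sup_I|u''|\lesssim|I|^{s-5/2}\,|u^{(j)}|_{r,I}.$$
The $G$ intervals are disjoint. So one of them has both $|I|\lesssim1/G$ and $|u^{(j)}|_{r,I}^2\lesssim S^2/G$. This gives $\eta/\rho^2\lesssim SG^{2-s}$, as required.

For $s<3$, write $u=u_0+u_1$, where $u_0$ contains the frequencies up to $1/\rho$. Then $\|u_0\|_{H^3}\lesssim\rho^{s-3}S$, $\|u_1\|_{L^2}\lesssim\rho^sS$ and $\|u_1\|_{H^s}\lesssim S$. On a dip $I$, (8) and equivalence of norms on polynomials give
$$\sup_I|u_1|\lesssim\rho^{-1/2}\|u_1\|_{L^2(I)}+\rho^{s-1/2}|u_1|_{s,I}.$$
Since $m\lesssim1/\rho$, Cauchy–Schwarz yields $\sum_I\sup_I|u_1|\lesssim S\rho^{s-1}$. So $\mathcal O(S\rho^{s-1}/\eta)$ dips have $\sup_I|u_1|>\eta/4$. The others are dips of $u_0$ of depth $\eta/2$, and the case $s=3$ bounds their number in the same way. ∎

Write $3Q$ for the concentric triple of a closed cube $Q$, and put $p=1/\max\{1,s-2\}$.

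**Lemma 5.** *There is a constant $K$ with the following property. Let $h\in\mathcal F$ and $\eta>0$. Let $N$ count the dyadic subcubes $Q$ of side $\rho$ of a unit cube such that*
$$\min_Qg_h\le\eta/K\qquad\text{and}\qquad\max_{3Q}g_h>\eta .$$
*Then*
$$N\lesssim\rho^{-d}(\rho^s/\eta)^p.\tag{10}$$
*If $s\ge3$, then also*
$$N\lesssim\rho^{1-d}(\rho^2/\eta)^q\qquad\text{for every }q\in[p,1].\tag{11}$$

*Proof.* Write $g=g_h$. Let $e_Q$ be the best uniform error in approximating $g$ on $3Q$ by a polynomial of degree less than $s$. By (8), $\sum_Qe_Q^2\lesssim\rho^{2s-d}$. So the number of cubes with $e_Q>\eta/K$ is at most a constant times
$$\rho^{-d}\min\{1,(\rho^s/\eta)^2\}\le\rho^{-d}(\rho^s/\eta)^q,\qquad p\le q\le1 .$$
Taking $q=p$ shows that this is within (10). It is also within (11), because there $q(s-2)\ge1$.

Consider any other counted cube. Choose $x_0\in Q$ with $g(x_0)\le\eta/K$, and a polynomial $P$ with $|g-P|\le\eta/K$ on $3Q$. For $K\ge2$, the number $W=\max_{3Q}|P|$ is at least $\eta/2$, so $\eta/K\le2W/K$.

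Let $\mathcal V$ be the finite set of unit vectors pointing to the nonzero points of $\{0,\dots,\lceil s\rceil\}^d$. A polynomial of degree less than $s$ that vanishes on all lines $\mathbb Rv$, $v\in\mathcal V$, is zero. By equivalence of norms and scaling, some $v\in\mathcal V$ has $\max_{|t|\le\rho/2}|P(x_0+tv)|\gtrsim W$. Equivalence of norms in one variable gives the same bound on each half of the segment. So there are $t_-\in[-\rho/2,0]$ and $t_+\in[0,\rho/2]$ with $|P(x_0+t_\pm v)|\ge c_1W$, where $c_1$ does not depend on $K$. Because $g\ge0$,
$$g(x_0+t_\pm v)\ge c_1W-2W/K,\qquad g(x_0)\le2W/K .$$

On $3Q$ we have $|\nabla P|\lesssim W/\rho$. Translating the three points by at most $c_2\rho$, with $c_2<1/2$, changes each value of $g$ by at most $Cc_2W+4W/K$. Take $K$ large and $c_2$ small. Then every line parallel to $v$ and within $c_2\rho$ of $x_0$ carries a dip of $-h$ inside $3Q$, of width $\rho$ and depth $c_1\eta/4$.

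A constant fraction of these cubes, say $N'$ of them, share one direction $v$ and have disjoint triples. For $y\perp v$, let $m(y)$ count their dips on the line $y+\mathbb Rv$. Let $S(y)$ be the $H^s(\mathbb R)$ norm of $h$ on that line. Then $m$ is supported in a set of bounded measure, and
$$N'\rho^{d-1}\lesssim\int m(y)\,dy,\qquad\int S(y)^2dy\lesssim1,$$
the latter by Plancherel's theorem. (For $d=1$ there is a single line.)

For $s<3$, Lemma 4 gives $m(y)\lesssim S(y)\rho^{s-1}/\eta$. For $s\ge3$ it gives $m(y)\lesssim(S(y)\rho^2/\eta)^q$, since $m^{1/q}\le m^{s-2}$ for integers $m\ge0$. Integrating with Hölder's inequality proves (10) for $s<3$ and (11) for $s\ge3$. The case $q=p$ of (11) is (10). ∎

The design combines adaptive dyadic partitions (Birman and Solomyak, 1967), local polynomial estimates (as in Liu et al., 2021) and barycentric spanners (Awerbuch and Kleinberg, 2004).

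**Lemma 6.** *Let $w_0\le w\le1$ and $M'\ge1$. Define $\lambda$ by one of the following rules:*

1. *$\lambda M'=(M')^{-s/d}$, if $s(d-1)\le3d$;*
2. *$\lambda M'=(M')^{-3/(d-1)}$, if $s(d-1)>3d$;*
3. *$\lambda M'=w^s(M'w^d)^{3-s}$, if $s(d-1)>3d$.*

*Then Algorithm 1 can be run with $\mathcal O(M'\log^{3d/2+2}T)$ libraries from $\Pi_G$ and*
$$E[R_T]=\mathcal O^*\big(Tw^\nu+w^{-2s}\lambda M'\big).\tag{12}$$

*Proof.* Let $J$ be the largest integer with $\epsilon_J\ge w^\nu$, and put $D_j=[j-J,\,1+J-j]^d$. Fix a phase $j$, and write $h=h_{j-1}$ and $\epsilon=\epsilon_j$. Let $\omega$ be the largest power of two below $c\epsilon^{1/\nu}$, for a small constant $c$. Then $\omega\gtrsim w$.

*Partition.* Start from the unit cubes of $D_j$, and always discard cubes that miss $A_j$. Call a remaining cube $Q$ of side $\rho$ *steep* if
$$\max_{3Q}g_h>\max\{16K\epsilon,\ \lambda\rho^{-d}\}.$$
Split every steep cube with $\rho>\omega$ into $2^d$ children, and repeat. The leaves cover $A_j$.

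Lemma 5 applies to the steep cubes, with $\eta\ge\lambda\rho^{-d}$. We claim that each unit cube contains $\mathcal O(M')$ steep cubes of each side.

- Under rule 1, $p\ge d/(s+d)$. By (10) and $N\le\rho^{-d}$,
$$N\lesssim\rho^{-d}\min\{1,(\rho^{s+d}/\lambda)^p\}\le\lambda^{-d/(s+d)}=M'.$$
- Under rule 2, $s>3$ and $q=(d-1)/(d+2)$ lies in $[p,1]$. Then (11) gives $N\lesssim\lambda^{-q}=M'$.
- Under rule 3, the bound $\rho^{-d}(\rho^{s+d}/\lambda)^p$ is a negative power of $\rho$. It equals $M'$ at $\rho=w$, and $\rho\gtrsim w$.

Thus there are $\mathcal O(M'\log^{d+1}T)$ leaves, whatever $h$ is.

*Libraries.* Put $m=\lceil C\epsilon^{-2}\log T\rceil$. Polynomials below have degree less than $s$.

A steep leaf $Q$ has side $\omega$. Take a basis of the polynomials restricted to the compact set $A_j\cap Q$, and choose nodes in that set maximizing the absolute interpolation determinant. By Cramer's rule, the Lagrange functions are bounded by one on $A_j\cap Q$. Use the point mass at each node $m$ times.

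Divide any other leaf $Q$, of side $\rho$, into $L^d$ equal subcubes. At the center of each, place a Gaussian with $\sigma=\rho/L$, and draw $\lceil Cm(\rho/\omega)^d\rceil$ samples from it. The exposure then has density at least a large constant times $m\omega^{-d}$ throughout $Q$. Each sample lies in $3Q\subseteq D_{j-1}$ except with probability $T^{-2}$.

Each leaf uses $\mathcal O(L^d)$ libraries. Summing over leaves and phases gives the stated count.

*Estimation.* In a reference cube, fix small disjoint balls around an interior set of unisolvent interpolation nodes. If the balls are small enough, every choice of one point per ball has uniformly bounded Lagrange functions on the cube. Scale these balls into each dyadic cell of side $\omega$ of each non-steep leaf. A ball receives at least $2m$ samples in expectation, and so at least $m$ except with probability $e^{-m/4}$.

In each such cell, and in each steep leaf, form $m$ interpolants from disjoint sets of observations and average them. Condition on the sampled inputs. By (8), the bias on $A_j$ is $\mathcal O(\omega^\nu)$, which is at most $\epsilon/2$ for small $c$. The noise is a Gaussian polynomial. Its supremum over the part of $A_j$ in the cell is at most a constant times its largest absolute value at $\mathcal O(1)$ nodes, where its variance is $\mathcal O(1/m)$. There are polynomially many cells, so for large $C$ a union bound shows that this is a design for $A_j$ at accuracy $\epsilon$.

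*Regret.* A leaf of side $\rho$ uses $\mathcal O^*(\epsilon^{-2}\omega^{-d}\rho^d)$ samples. Each contributes $\mathcal O(\epsilon+\lambda\rho^{-d})$ to (7), including the Gaussian tails, since $\epsilon\ge T^{-1/2}$. The leaves have total volume $\mathcal O^*(1)$, so the phase contributes
$$\mathcal O^*\big(\epsilon^{-2}\omega^{-d}(\epsilon+\lambda M')\big)=\mathcal O^*\big(w^{-\nu-d}+w^{-2s}\lambda M'\big).$$
Finally, $w\ge w_0$ gives $w^{-\nu-d}\le Tw^\nu$, and (12) follows. ∎

**Lemma 7.** *Suppose $w\gtrsim w_0$, $4w\le\tau\le a\le1$ and $20\cdot6^{d-1}Ma\tau^{d-1}\le1$. Then*
$$\mathcal R(T,M,\Pi_G)\gtrsim\min\big\{Tw^\nu,\ L^{-3}w^{-2s}a^{s-3}\tau^3\big\}.$$

*Proof.* Let $f_0(x)=c\,\psi(x)\big(1-a^s\sin^2(\pi x_1/a)\big)$. Multiplying $\psi$ by a wave of frequency $2\pi/a$ gives $H^s$ norm $\mathcal O(a^{-s})$, so $\|f_0\|_k\le1/2$ for small $c$. Everywhere,
$$g_{f_0}(x)\ge ca^s\sin^2(\pi x_1/a).$$
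Center balls of radius $w$ at the points of $\big(a\mathbb Z\times(3w\mathbb Z)^{d-1}\big)\cap D$. These points are maximizers, and there are $N\ge a^{-1}(3w)^{1-d}$ of them.

Call a library *narrow* if $\sigma\le\tau/L$, and *wide* otherwise. A narrow library puts all but $T^{-2}$ of its mass within $\tau$ of its center. That region meets at most $5(2\tau/w)^{d-1}$ balls, so the narrow regions together meet at most $N/4$ balls. Suppose that more than $3N/4$ balls are heavy. Then $N/2$ heavy balls miss every narrow region, and they receive total exposure at most $1/T$ from narrow libraries. So wide libraries give the balls exposure at least $Nm_w/4$.

Let $X\sim N(z,\sigma^2I)$ be wide, and put $\bar\sigma=\min\{\sigma,a\}\ge\tau/L$. The density of $X_1$ modulo $a$ is at most $1/a+1/\sigma$. So $X$ lies in one of the balls with probability at most $4w/\bar\sigma$. On the other hand,
$$E\sin^2(\pi X_1/a)\ge\tfrac12\big(1-e^{-2\pi^2\sigma^2/a^2}\big)\gtrsim\bar\sigma^2/a^2 .$$
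Each unit of exposure that a wide library gives to the balls therefore costs regret $\gtrsim a^{s-2}\tau^3/(L^3w)$. Multiply by $Nm_w/4\gtrsim a^{-1}w^{1-2s}$ and apply Lemma 2. ∎

*Proof of Theorem A.3.* **Upper bounds.** Take $M'=M/(\log T)^{2d+2}$ and $w=\max\{w_0,w_*\}$. Apply Lemma 6 with the rule $i$ for which $w_*=w_i$. At most $M$ libraries are used. The definition of $w_i$ and the inequality $w\ge w_i$ give $\lambda M'=\mathcal O^*(Tw^{\nu+2s})$. So (12) is $\mathcal O^*(Tw^\nu)$.

For (2), take $w=\max\{w_0,(M')^{-1/d}\}$ and declare every cube steep. The design then uses only point masses, $\mathcal O(w^{-d}\log^{d+1}T)\le M$ in all, and has regret $\mathcal O^*(Tw^\nu)$.

**Lower bounds.** By (9), for (1) we may assume $w:=w_*\ge w_0$. We find $a$ and $\tau$ with
$$w\le\tau\le a\le1,\qquad Ma\tau^{d-1}=1,\qquad a^{s-3}\tau^3\ge Tw^{\nu+2s}.$$
Note that $Tw^{\nu+2s}\ge w^\nu\ge w^s$.

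- If $s(d-1)\le3d$, take $a=\tau=M^{-1/d}$. The last condition is an equality, and it implies $a\ge w$.
- If $s(d-1)>3d$ and $Mw^{d-1}\le1$, take $a=1$ and $\tau=M^{-1/(d-1)}$. The last condition is $w\le w_2$.
- If $s(d-1)>3d$ and $Mw^{d-1}>1$, take $\tau=w$ and $a=1/(Mw^{d-1})$. The last condition is $w\le w_3$. It implies $a^{s-3}\ge w^{s-3}$, so $a\ge w$.

For a small constant $\kappa$, Lemma 7 applies with $(w,\tau,a)$ replaced by $(\kappa w/4,\kappa\tau,\kappa a)$. It gives $\mathcal R\gtrsim L^{-3}Tw^\nu$, which proves (1).

For (2) we may assume $M^{-1/d}\ge w_0$. Apply Lemma 2 to $f_0=0$ with $w=cM^{-1/d}$ and $N\ge2M$ balls. Point masses make at most $M$ balls heavy, so $\mathcal R\gtrsim TM^{-\nu/d}$. ∎

### A.4 Fixed batch size

**Corollary A.4.** *Let $d\le\min\{3,s\}$ and let $B$ divide $T$. Suppose that each round draws exactly $B$ inputs from one library in $\Pi_G$. Then the minimax regret is given by (3). The lower bound also holds for arbitrary batches of size $B$.*

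*Proof.* Run the construction of Lemma 6 with $w=w_0$ and $\lambda=0$. Its estimation and regret arguments are unchanged, and give regret $\mathcal O^*(Tw_0^\nu)$. To count libraries, use (10) if $s\le3$, and (11) with $q=1$ otherwise. In phase $j$, each unit cube has
$$\mathcal O\big(\rho^{\min\{3,s\}-d}/\epsilon_j\big)=\mathcal O(1/\epsilon_j)$$
steep cubes of side $\rho$. So the phase uses $\mathcal O^*(1/\epsilon_j)$ libraries, each contributing $\mathcal O(\epsilon_j)$ per sample to (7). Rounding every sample size up to a multiple of $B$ adds $\mathcal O^*(B)$ regret.

For the lower bound, take two bumps in $\mathcal F$ of constant height with disjoint supports. The first batch is chosen before any feedback. In expectation, at most half of it falls in one of the two supports, so it costs $\gtrsim B$ under that bump. Together with (9), this proves the claim. ∎
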